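# Best Subsets Lie Between Two ℓ₁ Solutions: Local Algorithms for Nonconvex Sparse PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse algorithms for personalized PageRank use an $\ell_1$ penalty as a surrogate for the size of the support. We ask what they reveal about the nonconvex problem that penalizes the support itself. Consider a quadratic with a nonnegative source vector whose Hessian is a symmetric M-matrix of condition number $\kappa$, and add a separable concave nondecreasing penalty. We prove that the support of every global minimizer lies between the supports of two $\ell_1$ solutions. Their parameters differ by a factor $O(\sqrt\kappa\,(1+\log V))$, where $V$ is the volume of the support, and this factor is optimal.

For PageRank on an unweighted graph, with teleportation $\alpha$ and penalty $\lambda\,\mathrm{vol}(\mathrm{supp}\,x)$, we also give an exact local algorithm. From one seed it finds a global minimizer with $O(1+\sqrt{\alpha/\lambda})$ graph queries, in time polynomial in this bound. The query bound is optimal, even for randomized algorithms.

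## 1. Problem

Let $d_1,\dots,d_n\ge1$ be weights, $D=\mathrm{diag}(d)$, and $\mathrm{vol}(X)=\sum_{i\in X}d_i$. Throughout,

$$f(x)=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle,\qquad b\ge0,\qquad 0\prec\alpha D\preccurlyeq Q\preccurlyeq LD,$$

where $Q$ is symmetric and $Q_{ij}\le0$ for $i\ne j$. We write $\kappa=L/\alpha$. Taking $D=I$ covers every symmetric positive definite M-matrix.

In the **PageRank case**, $A$ is the adjacency matrix of an undirected unweighted graph without isolated vertices, $d$ is its degree vector, and $s$ is a seed distribution. For $\alpha\in(0,1)$,

$$Q=\alpha D+\gamma(D-A),\qquad \gamma=\tfrac{1-\alpha}2,\qquad b=\alpha s.$$

Then $L=1$ and $Q\mathbb 1=\alpha d$.

Martínez-Rubio, Wirth and Pokutta [MWP23] study, in the variables $D^{1/2}x$, the convex problem

$$x^{(r)}=\arg\min_{x\ge0}\ \{f(x)+r\langle d,x\rangle\},\qquad S^{(r)}=\mathrm{supp}(x^{(r)}).\tag{1}$$

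Their algorithms use the sign pattern of $Q$ to stay inside $S^{(r)}$. For PageRank, the usual regularization parameter is $\rho=r/\alpha$.

The linear term in (1) produces sparsity, but it also shrinks the coordinates that it keeps. We study instead

$$x^*\in\arg\min_{x\ge0}\ \Big\{F(x)=f(x)+\sum_i d_i\,\varphi(x_i)\Big\},\qquad S^*=\mathrm{supp}(x^*),\tag{2}$$

where $\varphi\not\equiv0$ is concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. This includes $\ell_p$ for $0<p<1$, capped $\ell_1$, SCAD and MCP. Minimizers exist because $F$ is coercive and lower semicontinuous.

The main example is the **$\ell_0$ penalty** $\varphi(t)=\lambda\,\mathbf 1[t>0]$. For it, $x^*$ is a best approximation of $Q^{-1}b$ in the $Q$-norm among nonnegative vectors whose support has no larger volume.

Problem (2) is nonconvex, so the gradient at the boundary of a support no longer certifies optimality. A large set can be worth adding even when none of its vertices is worth adding alone. This raises two questions. *Does the convex problem locate the global minimizers of (2)? How much of the graph must be read to find one?*

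## 2. Results and comparison

For $a>0$, define

$$\theta(a)=\inf_{t>0}\Big\{\frac{at}2+\frac{\varphi(t)}t\Big\}>0.$$

This is the largest $\beta$ for which $t=0$ minimizes $at^2/2-\beta t+\varphi(t)$. For the $\ell_0$ penalty, $\theta(a)=\sqrt{2a\lambda}$. In general, replacing $t$ by $t/\sqrt\kappa$ and using the monotonicity of $\varphi$ gives $\theta(L)\le\sqrt\kappa\,\theta(\alpha)$. For $V\ge1$, set

$$\Lambda(V)=\begin{cases}2+4\sqrt{1+\ln V}&\text{if }Q\mathbb 1\ge\alpha d,\text{ as in the PageRank case},\\ 6+2\ln V&\text{otherwise.}\end{cases}$$

**Theorem 1.** Let $x^*$ be any global minimizer of (2), and let $V\ge\max\{1,\mathrm{vol}(S^*)\}$. Put $r_+=\theta(L)$ and $r_-=\theta(\alpha)/(2\Lambda(V))$. Then, coordinatewise,

$$x^{(r_+)}\le x^*\le2\,x^{(r_-)}.$$

In particular, $S^{(r_+)}\subseteq S^*\subseteq S^{(r_-)}$, and $r_+/r_-\le2\sqrt\kappa\,\Lambda(V)$.

For PageRank, the natural volume scale is

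$$K=\alpha/\theta(\alpha),$$

which equals $\sqrt{\alpha/(2\lambda)}$ for the $\ell_0$ penalty.

**Theorem 2.** In the PageRank case there is an $r$, depending only on $\alpha$ and $\varphi$, such that $S^{(r)}$ contains the support of every global minimizer of (2) and

$$\mathrm{vol}(S^{(r)})\le\alpha/r=O\big(K\sqrt{\log(K+2)}\big).$$

For the $\ell_0$ penalty, an adaptive algorithm removes the logarithm. A *query* asks for the degree or the $j$-th neighbor of a vertex. Let $\partial S^*$ be the set of vertices outside $S^*$ that are seeds or have a neighbor in $S^*$.

**Theorem 3.** In the PageRank case with the $\ell_0$ penalty, the deterministic algorithm OEPR returns a global minimizer of (2). It reads the adjacency lists of a set $U$ with

$$\mathrm{vol}(U)\le3\min\Big\{K,\ \mathrm{vol}(S^*)+\frac{\mathrm{vol}(\partial S^*)}{\sqrt\alpha}\Big\}.$$

It makes at most $2\,\mathrm{vol}(U)+|\mathrm{supp}(s)|$ queries, and its number of arithmetic operations is polynomial in this bound.

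Section 7 shows that both forms of $\Lambda$, the ratio $r_+/r_-$ for general $Q$, and both bounds in Theorem 3 have the optimal order in the worst case.

| Method for $\ell_0$-regularized PageRank | Volume of the candidate set |
|---|---|
| Submodular minimization [AG18] | whole graph |
| Thresholding the PageRank vector (Section 4) | $\le K/\sqrt\alpha$ |
| One $\ell_1$ problem (Theorem 2) | $O(K\sqrt{\log(K+2)})$ |
| OEPR (Theorem 3) | $\le3K$ |

The running time of OEPR is independent of $n$, but we do not claim that it is nearly linear. For other penalties, Theorem 2 reduces (2) to a small instance, and we make no claim about the time needed to solve that instance.

**Other related works.** Local PageRank computation goes back to [ACL06], and formulation (1) to [FRS+19]. Faster methods for the convex problem and for approximate PageRank have followed [MWP23]; see [WY26, CWY26, Zho26, LXYZ26]. Ha, Fountoulakis and Mahoney [HFM21] place the support of the push algorithm between two $\ell_1$ supports. Theorem 1 has that form, but for the global optimum of a nonconvex problem.

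Atamtürk and Gómez [AG18] showed that the $\ell_0$ problem with our sign conditions is solvable in time polynomial in $n$. He et al. [HHG+24] study the $\ell_0$, $\ell_1$ and capped $\ell_1$ solution paths for these matrices. The screening rules of [AG20] discard variables using the duality gap of the given instance. In statistics, support recovery by the lasso is tied to an irrepresentability condition [ZY06]. Zhang and Zhang [ZZ12], who use the threshold $\theta$, analyze global minimizers of concave penalties under assumptions on the design and the noise. I am not aware of an earlier containment of the strength of Theorem 1, or of a local algorithm for the global minimum of (2).

Several proof ideas are classical. Testing a minimizer against a truncation of itself comes from the free boundary theory of Alt and Caffarelli [AC81]. Estimating a Green's function through its level sets is standard in elliptic theory [GW82]. Lemma 7 uses the lattice argument of Topkis [Top78], and Proposition 10 is a sensitivity argument in the sense of [Nis91].

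## 3. A geometric lemma

Principal submatrices of $Q$ have entrywise nonnegative inverses. This gives the comparison principle behind the geometric lemma of [MWP23].

**Fact 4.** If $w_i\ge0$ for $i\notin X$ and $(Qw)_X\ge c$, then $w_X\ge Q_{XX}^{-1}c$. The same holds with a principal submatrix in place of $Q$.

Indeed, $Q_{XX}w_X\ge(Qw)_X\ge c$.

The optimality conditions of (1), together with $b\ge0$ and the signs of $Q$, give

$$0\le b-Qx^{(r)}\le rd,\quad\text{with equality on the right on }S^{(r)}.\tag{3}$$

In the PageRank case, the entries of $b-Qx^{(r)}$ sum to $\alpha-\alpha\langle d,x^{(r)}\rangle\le\alpha$. This yields the known bound $\mathrm{vol}(S^{(r)})\le\alpha/r$.

On a fixed support $S$, the $\ell_1$ penalty lowers the solution by $rQ_{SS}^{-1}d_S$. The next lemma bounds this loss at every coordinate when $S$ is the support of a global minimizer.

**Lemma 5.** Suppose:

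- $x\ne0$ is a global minimizer of (2), $S=\mathrm{supp}(x)$, and $V\ge\mathrm{vol}(S)$.
- $y=Q_{SS}^{-1}b_S$, $z=Q_{SS}^{-1}d_S$, and $\theta=\theta(\alpha)$.

Then:

1. $0\le b-Qx\le\theta(L)\,d$ and $x_S\le y$. The bounds on $b-Qx$ also hold if the minimizer is $x=0$.
2. $\theta z\le(6+2\ln V)\,y$.
3. If $Q\mathbb 1\ge\alpha d$, then $\theta z\le\big(2+4\sqrt{1+\ln V}\big)\,y$.

**Proof of 1.** Let $q=b-Qx$. The function $\varphi$ is subadditive and $Q_{ii}\le Ld_i$. So, for every $t>0$,

$$0\le F(x+te_i)-F(x)\le-tq_i+d_i\big(Lt^2/2+\varphi(t)\big).$$

Hence $q\le\theta(L)d$. Outside $S$, the sign assumptions give $q_i\ge0$.

For $i\in S$, let $c_i=q_i/d_i$. Optimality gives $\varphi'_-(x_i)\le c_i\le\varphi'_+(x_i)$, and concavity gives $\varphi'_+(x_i)\le\varphi'_-(x_i)$. Thus $c_i=\varphi'(x_i)\ge0$. Finally, $y-x_S=Q_{SS}^{-1}q_S\ge0$.

**Proof of 2.** From here on, all vectors and matrices are restricted to $S$, so $Qx=b-Dc$. Let $\mu_i=\varphi(x_i)-c_ix_i\ge0$. By concavity, $\varphi(t)\le\mu_i+c_it$ for all $t\ge0$. Therefore

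$$\theta\le c_i+\sqrt{2\alpha\mu_i}.\tag{4}$$

Fix $v\in S$ and let $u=Q^{-1}e_v\ge0$. By symmetry,

$$z_v=\sum_id_iu_i,\qquad y_v=x_v+\sum_id_ic_iu_i.\tag{5}$$

For $t>0$, define

$$X_t=\{i\in S:u_i\ge tx_i\},\qquad p=\min\{x,u/t\},$$

where the minimum is coordinatewise. We bound $\langle p,Qp\rangle$ from both sides.

Wherever $u_i/t>p_i$, we have $p_i=x_i$. Since $p\le x$, at these coordinates $(Qp)_i\ge(Qx)_i\ge-d_ic_i$. Also $0\le u/t-p\le u/t$. Hence

$$\langle p,Qp\rangle=\frac{p_v}t-\Big\langle\frac ut-p,\,Qp\Big\rangle\le\frac1t\Big(x_v+\sum_id_ic_iu_i\Big)=\frac{y_v}t.$$

Next, compare $x$ with the feasible point $x-p$. We have $f(x-p)-f(x)=\langle Dc,p\rangle+\frac12\langle p,Qp\rangle$. The difference $\varphi(x_i-p_i)-\varphi(x_i)$ is at most $-c_ip_i$ for every $i$, and it equals $-c_ip_i-\mu_i$ on $X_t$. Global optimality gives

$$0\le F(x-p)-F(x)\le\tfrac12\langle p,Qp\rangle-\sum_{i\in X_t}d_i\mu_i.$$

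Using also $Q\succcurlyeq\alpha D$ and $p=x$ on $X_t$, we obtain

$$2\sum_{i\in X_t}d_i\mu_i\le\frac{y_v}t,\qquad\alpha\sum_{i\in X_t}d_ix_i^2\le\frac{y_v}t.\tag{6}$$

Let $T=\{i\in S:c_i<\theta/2\}$. By (5),

$$\sum_{i\in S\setminus T}d_iu_i\le2y_v/\theta.\tag{7}$$

On $T$, inequality (4) gives $2\mu_i\ge\theta^2/(4\alpha)$. With $t_1=4\alpha y_v/\theta^2$, the first bound in (6) yields

$$\mathrm{vol}(X_t\cap T)\le\min\{V,t_1/t\}.\tag{8}$$

Since $d_i\ge1$, the set $X_t\cap T$ is empty for $t>t_1$.

Now write $u_i=\int_0^\infty x_i\mathbf 1[i\in X_t]\,dt$. The Cauchy–Schwarz inequality, (8) and the second bound in (6) give

$$\sum_{i\in T}d_iu_i=\int_0^{t_1}\sum_{i\in X_t\cap T}d_ix_i\,dt\le\int_0^{t_1}\sqrt{\min\Big\{V,\frac{t_1}t\Big\}\frac{y_v}{\alpha t}}\;dt=\frac{2y_v}\theta(2+\ln V).$$

The last integral is evaluated by splitting it at $t_1/V$. Adding (7) proves the claim.

**Proof of 3.** For $\eta>0$, let $B=\{i\in S:x_i>\eta\}$ and $z'=Q^{-1}D\mathbb 1_B$. The inequality $Q\mathbb 1\ge\alpha d$ survives restriction to $S$, so $z'\le\mathbb 1/\alpha$.

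Since $y\ge x$, the vector $w=y/(\alpha\eta)-z'$ is nonnegative on $B$. On $S\setminus B$ we have $Qw=b/(\alpha\eta)\ge0$. Fact 4 gives $w\ge0$, and so

$$\sum_{i\in B}d_iu_i=z'_v\le\frac{y_v}{\alpha\eta}.$$

By (8),

$$\sum_{i\in T\setminus B}d_iu_i\le\eta\int_0^{t_1}\min\{V,t_1/t\}\,dt=\frac{4\alpha\eta\,y_v}{\theta^2}(1+\ln V).$$

Choose $\eta=\theta/(2\alpha\sqrt{1+\ln V})$ and add these two bounds to (7). ∎

**Proof of Theorem 1.** By part 1, $Qx^*\ge b-r_+d$. Fact 4 with $X=S^{(r_+)}$, together with (3), gives $x^*\ge x^{(r_+)}$.

For the upper bound, assume $x^*\ne0$ and apply the lemma to $x^*$. By (3), $Qx^{(r)}\ge b-rd$. Fact 4 with $X=S^*$ and parts 2 and 3 give

$$x^{(r)}_{S^*}\ge y-rz\ge\Big(1-\frac{r\Lambda(V)}{\theta(\alpha)}\Big)y.\tag{9}$$

Take $r=r_-$ and use $y\ge x^*_{S^*}$. ∎

## 4. Algorithmic scheme

Theorem 1 suggests two steps:

- Solve (1) at $r=r_-$ with a sparse algorithm, such as the exact method CDPR of [MWP23].
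- Solve (2) on the coordinates $S^{(r_-)}$ only.

To choose $r_-$ we need an a priori bound on $\mathrm{vol}(S^*)$. For PageRank, the containment supplies one.

**Proof of Theorem 2.** Let $x^*\ne0$ and $V_*=\mathrm{vol}(S^*)$. By (9), $S^*\subseteq S^{(r)}$ for every $r<\theta(\alpha)/\Lambda(V_*)$. Since $\mathrm{vol}(S^{(r)})\le\alpha/r$, we get

$$V_*\le K\Lambda(V_*)\le6K\sqrt{V_*}.$$

So Theorem 1 applies to every minimizer with $V=\max\{1,36K^2\}$. For this choice, $\alpha/r_-=2K\Lambda(V)$. ∎

For the $\ell_0$ penalty, the second step takes polynomial time. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A quadratic with nonpositive mixed coefficients is *submodular*:

$$f(x\wedge w)+f(x\vee w)\le f(x)+f(w).$$

Adding a separable function preserves this inequality.

**Fact 6 ([AG18]).** With the $\ell_0$ penalty, an instance of (2) can be solved exactly in a number of arithmetic operations polynomial in its dimension.

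Indeed, it amounts to minimizing the submodular set function $X\mapsto\lambda\,\mathrm{vol}(X)-\frac12\langle b_X,Q_{XX}^{-1}b_X\rangle$.

The thresholding bound in the table is elementary. For $\ell_0$-regularized PageRank, setting one coordinate of $x^*$ to zero cannot lower $F$. So $Q_{ii}(x_i^*)^2/2\ge\lambda d_i$ on $S^*$, and

$$x_i^*\ge\sqrt{2\lambda}\qquad\text{for }i\in S^*.\tag{10}$$

Also $x^*\le\pi:=Q^{-1}b$ and $\langle d,\pi\rangle=1$. Hence $S^*\subseteq\{i:\pi_i\ge\sqrt{2\lambda}\}$, a set of volume at most $K/\sqrt\alpha$.

## 5. An exact algorithm: Optimistic Expansion for PageRank (OEPR)

This section treats the PageRank case with the $\ell_0$ penalty. The algorithm ignores the energy of the edges that it has not read. For a vertex set $U$, let $E(U)$ be the set of edges with an endpoint in $U$, and define

$$f_U(x)=\frac\alpha2\sum_id_ix_i^2+\frac\gamma2\sum_{ij\in E(U)}(x_i-x_j)^2-\langle b,x\rangle,\qquad F_U(x)=f_U(x)+\lambda\,\mathrm{vol}(\mathrm{supp}\,x).$$

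The degrees are those of the full graph. We have $F_U\le F$, with equality on vectors supported in $U$.

**Algorithm OEPR.**

1. Set $r=\sqrt{2\alpha\lambda}$, compute $x^{(r)}$ with CDPR, and let $U\leftarrow S^{(r)}$.
2. Compute a global minimizer $x$ of $F_U$ over $x\ge0$.
3. If $\mathrm{supp}(x)\subseteq U$, return $x$. Otherwise set $U\leftarrow U\cup\mathrm{supp}(x)$, read the new adjacency lists, and go to step 2.

The set $U$ can contain vertices outside $S^*$. We charge every added vertex to the increase of a lower bound on the optimum. Let

$$\Phi_U(w)=f_U(w)+\lambda\,\mathrm{vol}(U\cap\mathrm{supp}\,w),\qquad\mathrm{val}(U)=\min_{w\ge0}\Phi_U(w)\le\min F.$$

**Lemma 7.** If step 3 replaces $U$ by $U'$, then $\mathrm{val}(U')\ge\mathrm{val}(U)+\lambda\,\mathrm{vol}(U'\setminus U)$.

**Proof.** Let $H(w)=f_U(w)+\lambda\,\mathrm{vol}(U'\cap\mathrm{supp}\,w)$. This function is submodular, satisfies $H\le\Phi_{U'}$, and agrees with $F_U$ on vectors supported in $U'$.

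Fix $w\ge0$. Both $x$ and $w\wedge x$ are supported in $U'$, and $x$ minimizes $F_U$. So $H(w\wedge x)\ge H(x)$, and submodularity gives $H(w)\ge H(w\vee x)$. The vector $w\vee x$ is positive on all of $U'\setminus U$. Therefore

$$\Phi_{U'}(w)\ge H(w\vee x)=\Phi_U(w\vee x)+\lambda\,\mathrm{vol}(U'\setminus U)\ge\mathrm{val}(U)+\lambda\,\mathrm{vol}(U'\setminus U).\qquad∎$$

**Proof of Theorem 3.** The set $U$ grows in every round but the last, so the algorithm stops. Its output satisfies $F(x)=F_U(x)=\min F_U\le\min F$, and is thus a global minimizer.

Let $\bar x=x^{(r)}$, $U_0=S^{(r)}$ and $q=b-Q\bar x$. By (3), $0\le q\le rd$ and $\mathrm{vol}(U_0)\le\|q\|_1/r$. The functions $f_{U_0}$ and $f$ have the same value and gradient at $\bar x$, and $\nabla^2f_{U_0}\succcurlyeq\alpha D$. Using $r^2=2\alpha\lambda$,

$$\mathrm{val}(U_0)\ge f(\bar x)-\sum_i\frac{q_i^2}{2\alpha d_i}\ge f(\bar x)-\frac{\lambda\|q\|_1}r.$$

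On the other hand, $\min F\le F(\bar x)=f(\bar x)+\lambda\,\mathrm{vol}(U_0)$. Summing Lemma 7 over the rounds gives

$$\mathrm{vol}(U)\le2\,\mathrm{vol}(U_0)+\|q\|_1/r\le3\|q\|_1/r.\tag{11}$$

Since $\|q\|_1\le\alpha$, this proves $\mathrm{vol}(U)\le3K$.

For the second bound, let $x^*$ be any global minimizer and $q^*=b-Qx^*$. This vector vanishes outside $\partial S^*$, and $0\le q^*\le\sqrt{2\lambda}\,d$ by Lemma 5. Moreover,

$$Q\big(\bar x+\tfrac r\alpha\mathbb 1\big)=b-q+rd\ge b\ge Qx^*,$$

so $x^*-\bar x\le\frac r\alpha\mathbb 1_{S^*}$. Consequently,

$$\|q\|_1=\|q^*\|_1+\alpha\langle d,x^*-\bar x\rangle\le\sqrt{2\lambda}\,\mathrm{vol}(\partial S^*)+r\,\mathrm{vol}(S^*).$$

Substituting into (11) proves the bound.

CDPR reads only the adjacency lists of $U_0$ and takes time polynomial in $\mathrm{vol}(U_0)+|\mathrm{supp}(s)|$. In step 2, every minimizer vanishes outside $U$, its neighbors and the seeds. So the algorithm needs only the lists of $U$ and the degrees of these vertices, which gives the query count. There are at most $\mathrm{vol}(U)+1$ rounds, and Fact 6 applies to each. ∎

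## 6. Variants

**Inexact convex solvers.** For $\ell_0$-regularized PageRank, the first step of Section 4 need not be exact. Theorem 1 and (10) give $x^{(r_-)}_i\ge\sqrt{\lambda/2}$ on $S^*$. Suppose that $\tilde x\ge0$ has objective gap less than $\alpha\lambda/16$ in (1) at $r=r_-$. Strong convexity gives $\|\tilde x-x^{(r_-)}\|_\infty<\sqrt{\lambda/8}$, and hence

$$S^*\subseteq\{i:\tilde x_i\ge\sqrt{\lambda/8}\}\subseteq S^{(r_-)}.$$

For one seed, [CWY26] computes such a point with high probability in time $\widetilde O(1/(\rho\sqrt\alpha))$. So the candidate set can be found in time $\widetilde O(1+K/\sqrt\alpha)$.

**The boundary of the support.** In the same setting, (10) shows that each edge leaving $S^*$ contributes at least $\gamma\sqrt{2\lambda}$ to $\|b-Qx^*\|_1\le\alpha$. So at most $\sqrt\alpha K/\gamma$ edges leave $S^*$. If $\alpha\le1/2$ and $\mathrm{vol}(S^*)=\Omega(K)$, the support has cut-to-volume ratio $O(\sqrt\alpha)$, with no rounding step.

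**General M-matrices.** Outside the PageRank case, the candidate set is still controlled by the neighborhood of the solution. Let $\Gamma$ consist of $\mathrm{supp}(b)$ and the indices of the nonzero rows of $Q_{:,S^*}$.

**Proposition 8.** In Theorem 1, $\mathrm{vol}(S^{(r_-)})\le\big(1+4\kappa^2\Lambda(V)^2\big)\mathrm{vol}(\Gamma)$.

**Proof.** Write $r=r_-$, $\delta=x^*-x^{(r)}$, $q=b-Qx^{(r)}$ and $q^*=b-Qx^*$. Then $Q\delta=q-q^*$. By (3), $q_i\delta_i\le rd_i\delta_i$ on $S^*$, and $q_i\delta_i\le0$ elsewhere.

The vector $rD\mathbb 1_{S^*}-q^*$ is supported in $\Gamma$. By Lemma 5, its $i$-th entry has absolute value at most $\theta(L)d_i$. Therefore

$$\langle\delta,Q\delta\rangle\le\langle rD\mathbb 1_{S^*}-q^*,\delta\rangle\le\theta(L)\sqrt{\mathrm{vol}(\Gamma)\,\langle\delta,Q\delta\rangle/\alpha}.$$

On $S^{(r)}\setminus\Gamma$ we have $(Q\delta)_i=rd_i$. Hence

$$r^2\,\mathrm{vol}(S^{(r)}\setminus\Gamma)\le\langle Q\delta,D^{-1}Q\delta\rangle\le L\langle\delta,Q\delta\rangle\le\kappa\,\theta(L)^2\,\mathrm{vol}(\Gamma).$$

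Finally, $\theta(L)/r\le2\sqrt\kappa\,\Lambda(V)$. ∎

With $D=I$ and $V=n$, one sparse convex solve thus reduces (2) to $O(\kappa^2|\Gamma|\log^2(n+1))$ coordinates.

## 7. Comparisons with lower bounds

**Proposition 9.** For every integer $h\ge1$ there are instances with the $\ell_0$ penalty, a unique minimizer, and $\mathrm{vol}(S^*)=\Theta(2^h)$, of each of the following kinds.

1. $D=I$, and $\kappa\ge36$ is arbitrary. The inclusion $S^*\subseteq S^{(r)}$ requires $r<14\,\theta(\alpha)/(h+1)$, and $S^{(r)}\subseteq S^*$ requires $r\ge\sqrt\kappa\,\theta(\alpha)/2$.
2. The instance is a PageRank instance with $\alpha=1/(h+1)$, and $S^*\subseteq S^{(r)}$ requires $r<20\,\theta(\alpha)/\sqrt{h+1}$.

**Proof of 1.** Let $R$ be the Laplacian of the complete binary tree of depth $h$, with $2$ added to the diagonal entry of each leaf. The positive vector $w_i=2^{-\mathrm{depth}(i)/2}$ satisfies $Rw\ge(3-2\sqrt2)w$. So $\frac16I\preccurlyeq R\preccurlyeq6I$. The vector $\zeta_i=h+1-\mathrm{depth}(i)$ satisfies $R\zeta\le2\cdot\mathbb 1$.

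Take $Q=R$, $b=R\mathbb 1\ge0$, $\alpha=1/6$ and $\lambda=1/16$. If $x$ has $j$ zero coordinates, then

$$F(x)-F(\mathbb 1)\ge\|x-\mathbb 1\|_2^2/12-j/16.$$

Thus $\mathbb 1$ is the unique minimizer. If $x^{(r)}$ has full support, then $x^{(r)}=\mathbb 1-rR^{-1}\mathbb 1\le\mathbb 1-r\zeta/2$. Positivity at the root forces $r<2/(h+1)$, while $\theta(\alpha)=1/\sqrt{48}$.

Now add one decoupled coordinate with diagonal entry $L=\kappa/6$ and source $\theta(L)/2$. It lies outside $S^*$. It lies in $S^{(r)}$ for every $r<\theta(L)/2=\sqrt\kappa\,\theta(\alpha)/2$.

**Proof of 2.** Call the tree $T$. Join each leaf to two common hubs, and attach pendant vertices to the hubs to make their degrees large. Then $Q_{TT}=\alpha D_T+\gamma R$, with $\gamma\in[\frac14,\frac12]$. Choose $s$ supported on $T$ with $b_T=aQ_{TT}\mathbb 1$, where $a>0$ normalizes $s$. Set $\lambda=a^2/200$.

Take the hub degrees larger than both $36K^2$ and $1/(2a)$. The volume bounds then exclude the hubs from $S^*$, and from $S^{(r)}$ for all $r\ge2a/(h+1)$. The pendant vertices have no source, so they are excluded too.

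For $x$ supported on $T$ with $j$ zeros there,

$$F(x)-F(a\mathbb 1_T)\ge\|x-a\mathbb 1_T\|_2^2/48-3\lambda j.$$

So $x^*=a\mathbb 1_T$ is the unique minimizer. Also $Q_{TT}\zeta\le4\cdot\mathbb 1\le2d_T$. If $S^{(r)}=T$, then $x^{(r)}_T\le a\mathbb 1-r\zeta/2$, which forces $r<2a/(h+1)$. Finally, $\theta(\alpha)=a/(10\sqrt{h+1})$. ∎

The assumption $b\ge0$ cannot be dropped from Theorem 1. Take a star with $k$ leaves, unit diagonal and off-diagonal entries $-1/(2\sqrt k)$, so that $\kappa=3$. Let $D=I$, $b=Q\mathbb 1$ and $\lambda=1/8$. Then $x^*=\mathbb 1$, but $x^{(r)}$ has full support only if $r<2/\sqrt k$.

The last result shows that the queries in Theorem 3 are needed even when there is nothing to output.

**Proposition 10.** Let $m\ge1$ and $k$ be integers with $3\le k<1/(8\sqrt\alpha)$. There is an $\ell_0$-regularized PageRank instance with one seed of degree $m$, with $K\le2mk$, and with unique minimizer $x^*=0$, that has the following property. Every algorithm that returns a global minimizer with probability at least $2/3$ on all graphs makes at least $mk/36$ queries on it in expectation.

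This bound is at least $K/72$. For the largest admissible $k$, it is also $\Omega(\mathrm{vol}(\partial S^*)/\sqrt\alpha)$.

**Proof.** Let $G$ consist of $m$ paths of $k$ edges each, joined at the seed. Its volume is $W=2mk$. Define

$$\mathrm{gain}(X)=-\min\{f(x):x\ge0,\ \mathrm{supp}\,x\subseteq X\},\qquad\lambda_c=\max_{X\ne\emptyset}\frac{\mathrm{gain}(X)}{\mathrm{vol}(X)}.$$

Constant vectors show that $\lambda_c\ge\alpha/(2W^2)>8\alpha^2/m^2$. Set $\lambda=(1+1/W)\lambda_c$. Then $0$ is the unique minimizer, and $K\le W$.

Let $X$ attain $\lambda_c$. It contains the seed. We claim that it contains more than $m/2$ of the paths entirely. Suppose not, and let $I$ index the remaining paths, so $|I|\ge m/2$. For $i\in I$, let $a_i$ be the distance from the seed to the first vertex outside $X$ on path $i$. Then $\sum_{i\in I}a_i\le\mathrm{vol}(X)$. If $x$ is supported in $X$ and has value $t$ at the seed, Cauchy–Schwarz gives

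$$f(x)\ge\frac{\gamma t^2}2\sum_{i\in I}\frac1{a_i}-\alpha t\ge\frac{\gamma m^2t^2}{8\,\mathrm{vol}(X)}-\alpha t.$$

Since $\gamma\ge1/4$, we get $\mathrm{gain}(X)\le8\alpha^2\,\mathrm{vol}(X)/m^2$. This contradicts the bound on $\lambda_c$.

The paths contained in $X$ have at least $m(k-2)/2\ge mk/6$ edges that touch neither the seed nor a leaf. Delete one such edge $e$. This does not increase $f$ at any point, and it lowers $\mathrm{vol}(X)$ by $2$. So on $G-e$,

$$\min F\le(\lambda-\lambda_c)\,\mathrm{vol}(X)-2\lambda<0,$$

and $0$ is not a minimizer.

The graphs $G$ and $G-e$ give the same answers except at the endpoints of $e$. When run on $G$, the algorithm must therefore query one of these endpoints with probability at least $1/3$. Each vertex is an endpoint of at most two such edges. Summing over the edges gives at least $mk/36$ expected queries. ∎
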